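# Exact Parameter Conditions for the Regularized Tseng Method on Sampled Generalized Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the regularized Tseng method of Song and Bazighifan in a separable Hilbert space when each iteration sees only one independent sample of the mapping, the bifunction and the constraint set. Suppose that the sampled bifunctions and the mean mapping are monotone and that the data have moments of order $p\in(1,\infty)$. Suppose also that the mean problem has a smallest norm solution with a $p$-integrable multiplier; for solvable problems this is automatic when only the mapping is random. For nonincreasing regularization parameters $\alpha_n$, we give necessary and sufficient conditions for almost sure norm convergence to that solution on all such problems. For trial steps $n^{-s}$ and $\alpha_n=n^{-t}$, they read $0<t<s$, $s+t\le1$ and $s\ge1/p$. For $p=1$, no method succeeds on all problems. If the sampled problems are monotone and Lipschitz continuous and have a common solution, a constant trial step can be kept and no moments are needed. In that case $\alpha_n\to0$ and $\sum\alpha_n=\infty$ give mean square convergence to the smallest norm common solution. Convergence is almost sure if also $\alpha_n\log n\to0$, a condition that is sharp for nonincreasing parameters.

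**Keywords:** generalized equilibrium problem; Tseng's method; Tikhonov regularization; stochastic approximation; strong convergence

**MSC:** 47H05; 47J25; 60F15; 62L20; 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given a nonempty closed convex set $C\subset H$, a bifunction $F:C\times C\to\mathbb R$ and a mapping $A:H\to H$, the generalized equilibrium problem (GEP) asks for

$$x\in C\quad\text{such that}\quad F(x,y)+\langle Ax,y-x\rangle\ge0\quad\forall y\in C.\tag{1}$$

We write $\mathrm{GEP}(F,A)$ for its solution set. The choice $A=0$ gives the equilibrium problem of [2,3], and $F=0$ gives a variational inequality.

Building on [4–6], Song and Bazighifan [1] proposed the following method, in which $T^F_\sigma$ is the resolvent of $F$.

> **Algorithm 1: The regularized Tseng method [1]**
>
> **Initialization:** Choose $\varsigma>0$, $\kappa,\delta\in(0,1)$ and $x_0\in H$.
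>
> **Step 1.** Take the largest $\sigma_n\in\{\varsigma,\varsigma\kappa,\varsigma\kappa^2,\dots\}$ for which $y_n=T^F_{\sigma_n}(x_n-\sigma_n(Ax_n+\alpha_nx_n))$ satisfies $\sigma_n\|Ay_n-Ax_n\|\le\delta\|y_n-x_n\|$.
>
> **Step 2.** Put $x_{n+1}=y_n-\sigma_n(Ay_n-Ax_n)$.

Their main theorem concerns a monotone Lipschitz continuous $A$ and a bifunction that satisfies Assumption 1 below and is weakly upper semicontinuous in its first variable. It gives norm convergence to the smallest norm solution when $\alpha_n>0$ and

**(C1)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

**(C2)** $(\alpha_n-\alpha_{n+1})/\alpha_n^2\to0$.

Solvability must be assumed as well, as $C=H=\mathbb R$, $F=0$, $A\equiv1$ shows.

For exactly known data, conditions like (C2) have been relaxed for monotone flows [7,8] and for an anchored extragradient method [9]. Maingé's extragradient-viscosity method [10] needs no such condition. We improve the theorem of [1] in a different respect: none of $A$, $F$ and $C$ has to be known. Each iteration receives a single random sample $(A_\xi,F_\xi,C_\xi)$.

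The closest earlier work is that of Koshal, Nedić and Shanbhag [11], who studied in finite dimension the scheme

$$x_{n+1}=P_C\big(x_n-\varsigma_n(Ax_n+\alpha_nx_n+\text{noise})\big).\tag{2}$$

They proved almost sure convergence with second moments, square summable steps and slowly varying $\alpha_n$. For $\varsigma_n=n^{-s}$ and $\alpha_n=n^{-t}$, their range is $s>1/2$, $t>0$, $s+t<1$. Non-Lipschitz mappings were treated in [12], and sampled constraints under a regularity assumption in [13]. Kassing, Weissmann and Döring [14] obtained strong convergence of regularized stochastic gradient descent in Hilbert space, again with second moments.

Other related results give weak convergence of averaged stochastic proximal iterates [15], convergence of Tseng's method with growing batches [16], residual complexity bounds [17], and convergence of Halpern-type methods that sample from finitely many mappings [18]. The parameter conditions in these convergence theorems are sufficient ones. We know of no earlier characterization of the admissible parameters under sampling.

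Our results are as follows.

* **Theorem 1** gives such a characterization for nonincreasing $\alpha_n$, under the moment and multiplier hypotheses of Assumption 2 with $1<p<\infty$. It covers infinite variance when $p<2$, and steps that are not square summable when $p\ge2$. It also applies to (2) with independent samples of linear growth, without Lipschitz continuity.
* **Theorem 2** keeps the constant trial step of Algorithm 1 and treats monotone Lipschitz samples with a common solution. It identifies $\alpha_n\log n\to0$ as the threshold for almost sure convergence among nonincreasing sequences satisfying (C1). Its nonrandom case is the theorem of [1] without (C2) and without weak upper semicontinuity.
* **Examples 1 and 2** show that neither the multiplier hypothesis nor the restriction $p>1$ can be removed from Theorem 1.

The proofs in [1,11] compare $x_n$ with the moving regularized solution $x_{\alpha_n}$. We fix one regularized solution $x_\lambda$ and use the function $\|x_n-x^\dagger\|^2+(\alpha_n/\lambda)\|x_n-x_\lambda\|^2$, where $x^\dagger$ is the smallest norm solution. This avoids any estimate of the speed of the regularization path or of multipliers along it.

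The probabilistic ideas are classical. We use a noise condition of Kushner–Clark type [19], Prokhorov's block series [20], the counting function of Jamison, Orey and Pruitt [21], and Erdős's truncation argument [22]. Conditions of the form $o(1/\log n)$ are also familiar in stochastic approximation [23].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection. The letter $K$ denotes a finite nonrandom constant, independent of the iteration index, whose value may change.

**Assumption 1.** The set $C$ is nonempty, closed and convex, and for all $x,y,z\in C$:

* (A1) $F(x,x)=0$;
* (A2) $F(x,y)+F(y,x)\le0$;
* (A3) $F(x,\cdot)$ is convex and lower semicontinuous;
* (A4) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$.

We put $F(x,y)=+\infty$ for $x\in C$ and $y\notin C$.

**Lemma 1** ([2,3]). *Under Assumption 1, for each $r>0$ and $z\in H$ there is exactly one point $w=T_r^Fz\in C$ such that*
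$$F(w,y)+r^{-1}\langle y-w,w-z\rangle\ge0\quad\forall y\in C.$$
*The mapping $T_r^F$ is nonexpansive.*

**Remark 1.** Let $B_Fx=\{u:F(x,y)\ge\langle u,y-x\rangle\ \forall y\in C\}$ for $x\in C$, and $B_Fx=\emptyset$ otherwise. This operator is monotone by (A2), and $w=T_r^Fz$ means $(z-w)/r\in B_Fw$. By Minty's theorem, $B_F$ is maximal monotone.

If $A$ is monotone and continuous, the bifunction $F(x,y)+\langle Ax,y-x\rangle$ also satisfies Assumption 1, so $B_F+A$ is maximal monotone. In particular, its graph is sequentially closed in the weak$\times$strong topology, and its zero set $\mathrm{GEP}(F,A)$ is closed and convex.

**Lemma 2** ([24, Theorem 23.44]). *Let $M$ be a maximal monotone operator with a zero. For $\lambda>0$, the inclusion $0\in Mx+\lambda x$ has a unique solution $x_\lambda$. As $\lambda\downarrow0$, $x_\lambda$ converges in norm to the smallest norm zero of $M$.*

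**Lemma 3** (Freedman [25]). *Let $D_1,\dots,D_N$ be real martingale differences with $|D_n|\le h$, whose conditional variances sum to at most $v$. Then, for $\eta>0$,*
$$\mathbb P\Big(\max_{m\le N}\Big|\sum_{n\le m}D_n\Big|\ge\eta\Big)\le2\exp\Big(-\frac{\eta^2}{2(v+h\eta)}\Big).$$

**Definition 1.** Given $b_n>0$ with $\sum_nb_n=\infty$, put
$$\tau_n=\sum_{k<n}b_k,\qquad W_j=\{n:j\le\tau_n<j+1\}.$$
A real sequence $\{d_n\}$ is *negligible* if the maximum of $|\sum_{n\in I}d_n|$ over all integer intervals $I\subset W_j$ tends to $0$ as $j\to\infty$.

Negligible sequences tend to zero and form a vector space. If $b_n\to0$, then $\sum_{n\in W_j}b_n\to1$, so every sequence $d_n=o(b_n)$ is negligible.

**Lemma 4.** *Let $b_n>0$, $b_n\to0$ and $\sum_nb_n=\infty$. Let $\varepsilon\ge0$, $0<\gamma\le\gamma_n\le1$, and let $\{d_n\}$ be negligible. If $V_n\ge0$ and*
$$V_{n+1}\le V_n-\gamma_nb_n(V_n-\varepsilon)+(1+V_n)d_n$$
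*for all large $n$, then $\limsup_nV_n\le\varepsilon$.*

**Proof.** Put $U_n=\log(1+V_n)$. By concavity of the logarithm,
$$U_{n+1}-U_n\le-\gamma_nb_n\frac{V_n-\varepsilon}{1+V_n}+d_n\le\varepsilon b_n+d_n=o(1).\tag{3}$$
Fix $\varepsilon'>\varepsilon$ and $0<\eta<\theta:=\gamma(\varepsilon'-\varepsilon)/(1+\varepsilon')$. The interval $[n,m)$ meets at most $2+\tau_m-\tau_n$ blocks $W_j$. Hence $\sum_{k=n}^{m-1}d_k\le\eta(2+\tau_m-\tau_n)$ for all large $n$ and all $m\ge n$. If in addition $V_k\ge\varepsilon'$ for $n\le k<m$, the first inequality in (3) gives
$$U_m\le U_n+2\eta-(\theta-\eta)(\tau_m-\tau_n).\tag{4}$$
Since $U_m\ge0$, it follows that $V_n<\varepsilon'$ infinitely often.

Given a large $m$ with $V_m\ge\varepsilon'$, apply (3) at the last earlier index with $V_n<\varepsilon'$, and apply (4) from the next index on. This yields $\limsup_mU_m\le\log(1+\varepsilon')+2\eta$. Let $\eta\downarrow0$ and then $\varepsilon'\downarrow\varepsilon$. $\square$

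## 3. Main Results

Let $\xi,\xi_0,\xi_1,\dots$ be independent and identically distributed, and let $\mathcal G_n$ be generated by $\xi_0,\dots,\xi_{n-1}$. Each value of $\xi$ determines a pair $(C_\xi,F_\xi)$ satisfying Assumption 1, a mapping $A_\xi:H\to H$ and a number $L_\xi>0$. The set
$$C=\{x\in H:x\in C_\xi\text{ almost surely}\}$$
is closed and convex.

We assume that $H$ is separable and that $\xi\mapsto L_\xi$ and $(\xi,z)\mapsto A_\xi z$ are measurable. We also assume that
$$P_{C_\xi}z,\qquad T_r^{F_\xi}z,\qquad\inf_y\{F_\xi(x,y)+r\|y-z\|^2\}$$
are measurable in $\xi$ for $z\in H$, $r>0$ and $x\in C$. Separability serves only measurability and is not needed for nonrandom data.

The *mean problem* is (1) with this $C$, with $Ax=\mathbb EA_\xi x$ and with $F(x,y)=\mathbb EF_\xi(x,y)$.

**Assumption 2** (data of order $p$, where $1\le p<\infty$).

* (B1) $L_\xi\in L^p$ and $\|A_\xi x\|\le L_\xi(1+\|x\|)$ for all $x$. The mean $A$ is monotone and continuous.
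* (B2) For each $x\in C$ there is a nonnegative $m_x\in L^p$ such that, almost surely, $F_\xi(x,y)\ge-m_x(\xi)(1+\|y-x\|)$ for all $y$.
* (B3) The mean problem is solvable, and its smallest norm solution $x^\dagger$ has a multiplier. This means an $H$-valued $\nu_\xi\in L^p$ with $\mathbb E\nu_\xi=-Ax^\dagger$ such that, almost surely, $F_\xi(x^\dagger,y)\ge\langle\nu_\xi,y-x^\dagger\rangle$ for all $y$.

For $x,y\in C$, conditions (B2) and (A2) give, almost surely,
$$-m_x(1+\|y-x\|)\le F_\xi(x,y)\le m_y(1+\|y-x\|).$$
Thus $F$ is finite on $C\times C$. It inherits (A1), (A2) and convexity. Fatou's lemma, applied with the lower and the upper bound respectively, gives lower semicontinuity and (A4). So $x^\dagger$ is well defined by Remark 1. The individual mappings $A_\xi$ need not be monotone.

**Remark 2.** If $(C_\xi,F_\xi)$ is nonrandom, then (B2) holds because $F(x,\cdot)$ has a continuous affine minorant. In this case (B3) reduces to solvability, with $\nu_\xi=-Ax^\dagger$.

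A multiplier also exists for a solvable problem with $F_\xi=0$ and $p>1$ under the linear regularity condition
$$\operatorname{dist}(x,C)\le K\big(\mathbb E\operatorname{dist}(x,C_\xi)^{p'}\big)^{1/p'}\quad\forall x\in H,\qquad p'=\frac p{p-1}.$$
Indeed, let $\mathbf C$ be the set of $L^{p'}$ selections of $C_\xi$. For constant functions $x$ we have $\langle-Ax^\dagger,x-x^\dagger\rangle\le K\operatorname{dist}_{L^{p'}}(x,\mathbf C)$. The Hahn–Banach theorem gives $\nu\in L^p$ with $\mathbb E\nu=-Ax^\dagger$ and $\mathbb E\langle\nu,u-x^\dagger\rangle\le0$ for $u\in\mathbf C$. For $u=P_{C_\xi}(x^\dagger+\nu/(1+\|\nu\|))$, the integrand is at least $\|u-x^\dagger\|^2$. Hence $u=x^\dagger$ almost surely, so $\nu$ is normal to $C_\xi$ at $x^\dagger$.

For $\lambda>0$, let $x_\lambda\in C$ solve the regularized mean problem
$$F(x_\lambda,y)+\langle Ax_\lambda+\lambda x_\lambda,y-x_\lambda\rangle\ge0\quad\forall y\in C.\tag{5}$$
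By Remark 1 and Lemma 2, $x_\lambda\to x^\dagger$ as $\lambda\downarrow0$. We have not assumed that $x_\lambda$ has a multiplier. The next lemma provides a substitute.

**Lemma 5.** *Let Assumption 2 hold and let $\varepsilon>0$. There are $\lambda>0$, $a\in C$ and a random affine function $\ell_\xi(x)=c_\xi+\langle g_\xi,x\rangle$, with $c_\xi,g_\xi\in L^p$, such that $\ell_\xi\le F_\xi(a,\cdot)$ almost surely and*
$$\|x\|^2+\frac2\lambda\big[\mathbb E\ell_\xi(x)+\langle Aa,x-a\rangle\big]\ge\|x^\dagger\|^2-\varepsilon\quad\forall x\in H.\tag{6}$$

**Proof.** Choose $\lambda$ so that $a=x_\lambda$ satisfies $\|a\|^2>\Gamma:=\|x^\dagger\|^2-\varepsilon$. The function $\mathbb EF_\xi(a,\cdot)$ equals $F(a,\cdot)$ on $C$ and $+\infty$ elsewhere. By (5), for all $x\in H$,
$$\Phi(x):=\|x\|^2+\frac2\lambda\big[\mathbb EF_\xi(a,x)+\langle Aa,x-a\rangle\big]\ge\|x\|^2-2\langle a,x-a\rangle\ge\|a\|^2>\Gamma.$$

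Put $m=\max\{1,m_a\}$ and consider the Moreau envelopes
$$f_{\xi,k}(x)=\inf_y\{F_\xi(a,y)+k\,m(\xi)\|y-x\|^2\},\qquad k\ge1.$$
They are convex and differentiable in $x$, and they increase to $F_\xi(a,x)$ as $k\to\infty$ [24, Chapter 12]. They are measurable in $\xi$, since an envelope is continuous in its parameter. From (B2) and the choice $y=a$,
$$-m(2+\|x-a\|)\le f_{\xi,k}(x)\le km\|x-a\|^2.\tag{7}$$
For fixed $k$, it follows by convexity that $|f_{\xi,k}|$ and $\|\nabla f_{\xi,k}\|$ are at most a constant times $m(\xi)$ on each bounded set. Hence $\mathbb Ef_{\xi,k}$ is convex and continuous, with Gâteaux gradient $\mathbb E\nabla f_{\xi,k}$.

Define $\Phi_k$ like $\Phi$, with $f_{\xi,k}$ in place of $F_\xi(a,\cdot)$. Each $\Phi_k$ is coercive by (7), and $\Phi_k\uparrow\Phi$ by monotone convergence. The sets $\{\Phi_k\le\Gamma\}$ are therefore weakly compact and decreasing, with empty intersection. So one of them is empty.

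For that $k$, let $u$ minimize $\Phi_k$ and put
$$\ell_\xi(x)=f_{\xi,k}(u)+\langle\nabla f_{\xi,k}(u),x-u\rangle.$$
Its coefficients lie in $L^p$, and $\ell_\xi\le f_{\xi,k}\le F_\xi(a,\cdot)$. The left side of (6) is a convex function of $x$ with gradient $0$ and value $\Phi_k(u)>\Gamma$ at $u$. This proves (6). $\square$

We now allow the trial step $\varsigma_n>0$ to vary. Let $\alpha_n>0$ and $b_n=\varsigma_n\alpha_n$. With the blocks of Definition 1, put $v_j=\sum_{n\in W_j}\varsigma_n^2$. Our conditions are:

**(P1)** $\alpha_n\to0$ and $\sum_n\varsigma_n\alpha_n=\infty$;

**(P2)** $\sup_{t>0}t^p\,\#\{n:\varsigma_n>t\}<\infty$;

**(P3)** $\sum_j\exp(-\eta/v_j)<\infty$ for every $\eta>0$, where empty blocks are omitted.

For nonincreasing steps, (P2) says that $\varsigma_n=O(n^{-1/p})$. Given (P1) and (P2), condition (P3) holds if $\sum_n\varsigma_n^2<\infty$, and hence always when $p<2$. It also holds if $(\varsigma_n/\alpha_n)\log\tau_n\to0$, because then $v_j\log j\to0$.

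**Lemma 6.** *Let $1<p<\infty$ and assume (P1)–(P3). Let $0\le Z\in L^p$ and $Y_n=\varsigma_nZ(\xi_n)$. Let $D_n$ be real and $\mathcal G_{n+1}$-measurable, with $\mathbb E[D_n\mid\mathcal G_n]=0$ and $|D_n|\le Y_n$. Then, almost surely, $Y_n\to0$ and both $\{D_n\}$ and $\{Y_n^2\}$ are negligible.*

**Proof.** Take $q=2$ if $p<2$ and $q=p+1$ otherwise, and let $\phi(t)=\min\{t,t^q\}$. For $z\ge0$, group the indices according to $2^k<\varsigma_nz\le2^{k+1}$. Since $1<p<q$, condition (P2) gives
$$\sum_n\phi(\varsigma_nz)\le Kz^p\sum_{k\in\mathbb Z}2^{-kp}\phi(2^{k+1})\le Kz^p.$$
Thus the numbers $u_j=\sum_{n\in W_j}\mathbb E\phi(Y_n)$ are summable. In particular, $Y_n\to0$ almost surely.

Put $h_j=\max\{v_j,u_j^{1/(2q)}\}$. By (P3) and the summability of $u_j$,
$$\sum_j\exp(-\eta/h_j)<\infty\quad\forall\eta>0.\tag{8}$$
Hence $h_j\to0$, and we consider only large $j$, for which $0<h_j\le1$. For $n\in W_j$, let $\chi_n$ be the indicator of $\{Y_n>h_j\}$. Then
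$$\sum_{W_j}\mathbb E\chi_n\le h_j^{-q}u_j\le u_j^{1/2},\qquad\sum_{W_j}\mathbb E[Y_n\chi_n]\le h_j^{1-q}u_j\le u_j^{1/2}.$$
By independence, the probability that $\chi_n=1$ for at least two indices in $W_j$ is at most $u_j$. By the Borel–Cantelli lemma, almost surely all but finitely many blocks contain at most one such index. Since $Y_n\to0$, we obtain
$$\sum_{W_j}(Y_n+Y_n^2)\chi_n\to0\quad\text{almost surely}.\tag{9}$$
Moreover,
$$\sum_{W_j}\mathbb E[Y_n^2(1-\chi_n)]\le Kh_j,\tag{10}$$
because this sum is at most $u_j$ if $p<2$, and at most $v_j\mathbb EZ^2$ if $p\ge2$.

Consider the martingale differences
$$D_n'=D_n(1-\chi_n)-\mathbb E[D_n(1-\chi_n)\mid\mathcal G_n],\qquad D_n''=Y_n^2(1-\chi_n)-\mathbb E[Y_n^2(1-\chi_n)].$$
On $W_j$, each is bounded by $2h_j$, and by (10) its conditional variances sum to at most $Kh_j$. Lemma 3, (8) and the Borel–Cantelli lemma show that both sequences are almost surely negligible. Finally,
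$$\sum_{W_j}|D_n-D_n'|\le\sum_{W_j}Y_n\chi_n+u_j^{1/2},\qquad\sum_{W_j}|Y_n^2-D_n''|\le\sum_{W_j}Y_n^2\chi_n+Kh_j.$$
Both right sides tend to zero by (9). $\square$

The sampled method is defined when each $A_\xi$ is $L_\xi$-Lipschitz continuous. It does not use the numbers $L_\xi$.

> **Algorithm 2: The sampled regularized Tseng method**
>
> **Initialization:** Choose $\kappa,\delta\in(0,1)$ and $x_0\in H$.
>
> **Step 1.** Draw $\xi_n$. Take the largest $\sigma_n\in\{\varsigma_n,\varsigma_n\kappa,\varsigma_n\kappa^2,\dots\}$ for which
> $$y_n=T_{\sigma_n}^{F_{\xi_n}}\big(x_n-\sigma_n(A_{\xi_n}x_n+\alpha_nx_n)\big)$$
> satisfies $\sigma_n\|A_{\xi_n}y_n-A_{\xi_n}x_n\|\le\delta\|y_n-x_n\|$.
>
> **Step 2.** Put $x_{n+1}=y_n-\sigma_n(A_{\xi_n}y_n-A_{\xi_n}x_n)$.

Every trial value at most $\delta/L_{\xi_n}$ is accepted. Therefore
$$\min\{\varsigma_n,\delta\kappa/L_{\xi_n}\}\le\sigma_n\le\varsigma_n,\qquad\text{and}\qquad\sigma_n=\varsigma_n\ \text{ if }\ \varsigma_nL_{\xi_n}\le\delta.\tag{11}$$
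We also consider the following extension of (2), which has no search and no correction step:
$$\sigma_n=\varsigma_n,\qquad x_{n+1}=y_n=T_{\varsigma_n}^{F_{\xi_n}}\big(x_n-\varsigma_n(A_{\xi_n}x_n+\alpha_nx_n)\big).\tag{12}$$
For both methods, write $e_n=\|y_n-x_n\|$ and $w_n=A_{\xi_n}x_n+\alpha_nx_n$.

**Lemma 7.** *For both methods and every $a\in C_{\xi_n}$,*
$$\|y_n-a\|^2\le\|x_n-a\|^2-e_n^2-2\sigma_n\big[F_{\xi_n}(a,y_n)+\langle w_n,y_n-a\rangle\big].\tag{13}$$
*If $\sigma_nL_{\xi_n}\le1/10$ and $\ell\le F_{\xi_n}(a,\cdot)$ is affine with gradient $g$, then*
$$\begin{aligned}\|x_{n+1}-a\|^2\le{}&\|x_n-a\|^2-2\sigma_n\big[\ell(x_n)+\langle w_n,x_n-a\rangle\big]\\&+2\sigma_n^2\|g+w_n\|^2+4\sigma_n^2L_{\xi_n}^2\|x_n-a\|^2.\end{aligned}\tag{14}$$

**Proof.** Test the inequality defining $y_n$ at $a$ and use (A2). This gives
$$\langle y_n-x_n,y_n-a\rangle\le-\sigma_n\big[F_{\xi_n}(a,y_n)+\langle w_n,y_n-a\rangle\big].$$
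Twice the left side equals $\|y_n-a\|^2-\|x_n-a\|^2+e_n^2$, which proves (13).

In (13), use $F_{\xi_n}(a,y_n)\ge\ell(x_n)+\langle g,y_n-x_n\rangle$ and
$$-2\sigma_n\langle g+w_n,y_n-x_n\rangle\le\tfrac12e_n^2+2\sigma_n^2\|g+w_n\|^2.$$
With $s=\sigma_nL_{\xi_n}\le1/10$, both methods satisfy $\|x_{n+1}-y_n\|\le se_n$. Hence
$$\|x_{n+1}-a\|^2-\|y_n-a\|^2\le2se_n(\|x_n-a\|+e_n)+s^2e_n^2\le\tfrac12e_n^2+4s^2\|x_n-a\|^2.$$
Adding these estimates gives (14). $\square$

**Theorem 1.** *Let $1<p<\infty$ and $\varsigma_n>0$, and let $\{\alpha_n\}$ be positive and nonincreasing. The following statements are equivalent.*

*(a) Conditions (P1)–(P3) hold.*

*(b) For every separable $H$, all data satisfying Assumption 2 with $L_\xi$-Lipschitz continuous $A_\xi$, and every $x_0$, Algorithm 2 satisfies $\|x_n-x^\dagger\|\to0$ almost surely.*

*(c) The conclusion of (b) holds for those data in which $H=C_\xi=\mathbb R$, $F_\xi=0$ and $A_\xi$ is affine.*

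*The same equivalence holds for the scheme (12), with the Lipschitz requirement deleted.*

**Proof.** We treat both methods together. The implication (b)$\Rightarrow$(c) is immediate.

**(a)$\Rightarrow$(b).** Fix $\varepsilon>0$ and take $\lambda$, $a$ and $\ell_\xi$ from Lemma 5. Constants may depend on these choices. Put
$$Z=1+L_\xi+\|\nu_\xi\|+|c_\xi|+\|g_\xi\|\in L^p,\qquad Y_n=\varsigma_nZ(\xi_n),$$
$$V_n=\|x_n-x^\dagger\|^2+\frac{\alpha_n}\lambda\|x_n-a\|^2,$$
$$Q_n=\langle\nu_{\xi_n}+A_{\xi_n}x_n,x_n-x^\dagger\rangle+\frac{\alpha_n}\lambda\big[\ell_{\xi_n}(x_n)+\langle A_{\xi_n}x_n,x_n-a\rangle\big].$$
We have $(1+\|x_n\|)^2\le K(1+V_n)$. By (B1), it follows that
$$\|w_n\|^2\le KZ(\xi_n)^2(1+V_n),\qquad|Q_n|\le KZ(\xi_n)(1+V_n).$$

By Lemma 6, $Y_n\to0$ almost surely. In view of (11), almost surely $\sigma_n=\varsigma_n$ and $\sigma_nL_{\xi_n}\le1/10$ for all large $n$. For such $n$, apply (14) at $x^\dagger$ with the minorant $\langle\nu_{\xi_n},\cdot-x^\dagger\rangle$, and at $a$ with the minorant $\ell_{\xi_n}$. Add $\alpha_n/\lambda$ times the second inequality to the first. Since $\alpha_{n+1}\le\alpha_n$, we get
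$$V_{n+1}\le V_n-2\varsigma_nQ_n-2b_n\langle x_n,x_n-x^\dagger\rangle+K(\alpha_nb_n+Y_n^2)(1+V_n).\tag{15}$$

Let $\bar Q_n$ be the average of $Q_n$ over $\xi_n$, with $x_n$ held fixed. By (B3), the monotonicity of $A$ and (6),
$$\begin{aligned}\bar Q_n&=\langle Ax_n-Ax^\dagger,x_n-x^\dagger\rangle+\frac{\alpha_n}\lambda\big[(\mathbb E\ell_\xi)(x_n)+\langle Ax_n,x_n-a\rangle\big]\\&\ge\frac{\alpha_n}\lambda\big[(\mathbb E\ell_\xi)(x_n)+\langle Aa,x_n-a\rangle\big]\ge\frac{\alpha_n}2\big(\|x^\dagger\|^2-\|x_n\|^2-\varepsilon\big).\end{aligned}$$
Also $2\langle x_n,x_n-x^\dagger\rangle=\|x_n-x^\dagger\|^2+\|x_n\|^2-\|x^\dagger\|^2$. Therefore
$$\begin{aligned}2\varsigma_n\bar Q_n+2b_n\langle x_n,x_n-x^\dagger\rangle&\ge b_n(\|x_n-x^\dagger\|^2-\varepsilon)\\&\ge b_n(V_n-\varepsilon)-K\alpha_nb_n(1+V_n).\end{aligned}\tag{16}$$

For every $n$, define $D_n=2\varsigma_n(\bar Q_n-Q_n)/(1+V_n)$. Since $x_n$ is $\mathcal G_n$-measurable and $Z\ge1$, we have $\mathbb E[D_n\mid\mathcal G_n]=0$ and $|D_n|\le KY_n$. By (15) and (16), almost surely for all large $n$,
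$$V_{n+1}\le V_n-b_n(V_n-\varepsilon)+(1+V_n)\big(D_n+K\alpha_nb_n+KY_n^2\big).$$
The sequence in the last parentheses is almost surely negligible, by Lemma 6 and because $\alpha_n\to0$. Lemma 4 gives $\limsup_n\|x_n-x^\dagger\|^2\le\varepsilon$ almost surely. Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves (b).

**(c)$\Rightarrow$(a).** First take $A_\xi x=\xi$, where $\xi\in L^p$ is real and symmetric. Then $x^\dagger=0$, and both methods reduce to
$$x_{n+1}=(1-b_n)x_n-\varsigma_n\xi_n.\tag{17}$$
By symmetry, $\mathbb P(|x_{n+1}|>t\mid\mathcal G_n)\ge\frac12\mathbb P(\varsigma_n|\xi|>t)$. Since $x_n\to0$ almost surely, Lévy's conditional Borel–Cantelli lemma gives
$$\sum_n\mathbb P(\varsigma_n|\xi|>t)<\infty\quad\forall t>0.\tag{18}$$
The choice $\xi=\pm1$ shows that $\varsigma_n\to0$. Hence $b_n\to0$, and $N(t)=\#\{n:\varsigma_n>t\}$ is finite for $t>0$.

*Condition (P2).* If it fails, there are distinct $t_k\in(0,1]$, $k\ge1$, with $t_k^pN(t_k)\ge2^k$. Let $\xi$ be symmetric with $\mathbb P(|\xi|=1/t_k)=2^{-k}t_k^p$ and with the remaining mass at $0$. Then $\mathbb E|\xi|^p=1$, whereas
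$$\sum_n\mathbb P(\varsigma_n|\xi|>1)=\sum_k2^{-k}t_k^pN(t_k)=\infty.$$
This contradicts (18).

*Condition (P1).* Take $\xi=\pm1$ and choose $m$ with $b_k<1$ for $k\ge m$. Reversing the sign of $\xi_m$ preserves the law of the samples. For $n>m$, it changes $x_n$ by $\pm2\varsigma_m\prod_{m<k<n}(1-b_k)$. Both trajectories tend to zero almost surely, so this product tends to zero. Thus $\sum_nb_n=\infty$, and consequently $\sum_n\varsigma_n=\infty$.

Next take the nonrandom mapping $Ax=x-1$, so that $x_n\to1$. For large $n$,
$$x_{n+1}-x_n=-(1+o(1))\,\varsigma_n(x_n-1+\alpha_nx_n).$$
If $\alpha_n\downarrow\alpha>0$, the right side is eventually at most $-\alpha\varsigma_n/2$, which is incompatible with convergence. Hence $\alpha_n\to0$.

*Condition (P3).* Let $\xi$ in (17) be standard normal. Then
$$S_j:=\sum_{n\in W_j}\varsigma_n\xi_n=\sum_{n\in W_j}(x_n-x_{n+1})-\sum_{n\in W_j}b_nx_n\to0\quad\text{almost surely}.$$
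The $S_j$ are independent centered normal variables with variances $v_j$. By the second Borel–Cantelli lemma, $\sum_j\mathbb P(|S_j|>\sqrt\eta)<\infty$ for all $\eta>0$. Since $\mathbb P(|S_j|>\sqrt\eta)\ge c_0\exp(-\eta/v_j)$ with an absolute constant $c_0>0$, condition (P3) follows. $\square$

**Corollary 1.** *Let $1<p<\infty$, $\varsigma_n=(n+1)^{-s}$ and $\alpha_n=(n+1)^{-t}$ with $t\ge0$. The statements of Theorem 1 hold if and only if*
$$0<t<s,\qquad s+t\le1,\qquad s\ge1/p.$$

**Proof.** Condition (P1) means $t>0$ and $s+t\le1$, and (P2) means $s\ge1/p$. Assume both. If $t<s$, then $(\varsigma_n/\alpha_n)\log\tau_n\to0$, so (P3) holds. If $t\ge s$, then $\varsigma_n^2\ge b_n$, so $\liminf_jv_j\ge1$ and (P3) fails. $\square$

We return to the constant trial step of Algorithm 1. It can be kept when the sampled problems share a solution. Assumption 2 is not used in the next theorem.

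**Theorem 2.** *Let each $A_\xi$ be monotone and $L_\xi$-Lipschitz continuous. Suppose that the closed convex set*
$$\Omega=\{x:x\in\mathrm{GEP}(F_\xi,A_\xi)\text{ almost surely}\}$$
*is nonempty, and let $z^\dagger=P_\Omega0$. Run Algorithm 2 with $\varsigma_n\equiv\varsigma>0$ and with positive $\alpha_n$ satisfying (C1). Then:*

*(i) $\mathbb E\|x_n-z^\dagger\|^2\to0$.*

*(ii) If $\alpha_n\log n\to0$, then $\|x_n-z^\dagger\|\to0$ almost surely.*

*(iii) If $\{\alpha_n\}$ is nonincreasing and $\alpha_n\log n\not\to0$, there are such data on $\mathbb R$, with $\xi$ taking two values, for which $\mathbb P(x_n\to z^\dagger)=0$.*

**Proof.** Put $r_n=\|x_n-z^\dagger\|^2$, $\beta_n=\sigma_n\alpha_n\le b_n$ and $c=(1-\delta^2)/2$. Almost surely,
$$F_{\xi_n}(z^\dagger,y_n)\ge-\langle A_{\xi_n}z^\dagger,y_n-z^\dagger\rangle\ge-\langle A_{\xi_n}y_n,y_n-z^\dagger\rangle.$$
Expand $r_{n+1}$ using Step 2, and apply (13) and the search rule. This gives
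$$\begin{aligned}r_{n+1}&\le r_n-2ce_n^2-2\beta_n\langle x_n,y_n-z^\dagger\rangle\\&\le(1-\beta_n)r_n+\beta_n(\|z^\dagger\|^2-\|x_n\|^2)+c^{-1}\beta_n^2\|x_n\|^2-ce_n^2.\end{aligned}\tag{19}$$
By induction, each $r_n$ has a nonrandom bound. Once $b_n\le c$, we have $r_{n+1}\le\max\{r_n,\|z^\dagger\|^2\}$. So $\|x_n\|\le K$ for all $n$.

Define the residuals
$$\rho_\xi(x)=\min\Big\{1,\frac{\|x-T_1^{F_\xi}(x-A_\xi x)\|}{1+L_\xi}\Big\},\qquad\rho(x)=\mathbb E\rho_\xi(x).$$
By Remark 1, $y_n=T_1^{F_{\xi_n}}\big(y_n+(x_n-y_n)/\sigma_n-w_n\big)$. Nonexpansiveness gives
$$\|x_n-T_1^{F_{\xi_n}}(x_n-A_{\xi_n}x_n)\|\le(2+\sigma_n^{-1})e_n+\alpha_n\|x_n\|.$$
By (11), it follows that
$$\rho_{\xi_n}(x_n)\le K(e_n+\alpha_n).\tag{20}$$

We claim that $u_k\rightharpoonup u$ and $\rho(u_k)\to0$ imply $u\in\Omega$. Along a subsequence, $\rho_\xi(u_k)\to0$ for almost every $\xi$. For such $\xi$, the points $u_k'=T_1^{F_\xi}(u_k-A_\xi u_k)$ satisfy $u_k-u_k'\to0$ and
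$$u_k-u_k'+A_\xi u_k'-A_\xi u_k\in(B_{F_\xi}+A_\xi)u_k'.$$
The left side tends to zero in norm, so Remark 1 proves the claim.

Fix $\varepsilon>0$. The set $\{x:\|x\|^2\le\|z^\dagger\|^2-\varepsilon\}$ is weakly compact and does not meet $\Omega$. By the claim, $\rho$ is bounded away from zero on it. Hence there is $K_\varepsilon\ge0$ with
$$\|z^\dagger\|^2-\|x\|^2\le\varepsilon+K_\varepsilon\rho(x)\quad\forall x\in H.\tag{21}$$
From now on, constants may depend on $\varepsilon$. By (20) and Young's inequality, $K_\varepsilon b_n\rho_{\xi_n}(x_n)-ce_n^2\le K\alpha_n^2$. Combining this with (19) and (21), we obtain
$$r_{n+1}\le r_n-\gamma_nb_n(r_n-\varepsilon)+D_n+K\alpha_n^2,\tag{22}$$
where $\gamma_n=\mathbb E[\sigma_n\mid\mathcal G_n]/\varsigma$ and
$$D_n=(\gamma_nb_n-\beta_n)(r_n-\varepsilon)+K_\varepsilon b_n\big(\rho(x_n)-\rho_{\xi_n}(x_n)\big).$$
Here $\mathbb E[D_n\mid\mathcal G_n]=0$ and $|D_n|\le K\alpha_n$. Also, by (11),
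$$1\ge\gamma_n\ge\gamma:=\mathbb E\min\{1,\delta\kappa/(\varsigma L_\xi)\}>0.$$

(i) Let $R_n=\max\{r_n-\varepsilon,0\}$. For large $n$, (22) gives $R_{n+1}\le|(1-\gamma b_n)R_n+D_n+K\alpha_n^2|$. Squaring and taking expectations yields
$$\mathbb ER_{n+1}^2\le(1-\gamma b_n)\mathbb ER_n^2+K\alpha_n^2.$$
By Lemma 4, $\mathbb ER_n^2\to0$. Thus $\limsup_n\mathbb Er_n\le\varepsilon$, and $\varepsilon$ is arbitrary.

(ii) Let $h_j=\max_{n\in W_j}\alpha_n$. Since $j\le\tau_n\le Kn$ on $W_j$, we have $h_j\log j\to0$. On $W_j$, the martingale differences $D_n/(1+r_n)$ are bounded by $Kh_j$, and their conditional variances sum to at most $Kh_j$. By Lemma 3 and the Borel–Cantelli lemma, they are almost surely negligible. Lemma 4 and (22) give $\limsup_nr_n\le\varepsilon$ almost surely. Let $\varepsilon$ tend to zero along a sequence.

(iii) Let $A_\xi=0$ and $F_\xi=0$, and let $C_\xi$ be $\{1\}$ or $\mathbb R$, each with probability $1/2$. Then $z^\dagger=1$, and $x_{k+1}=(1-b_k)x_k$ whenever $C_{\xi_k}=\mathbb R$.

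Choose $\eta>0$ such that $\alpha_n\log n\ge\eta$ for infinitely many $n$. For a large such $n$, put $l=\lfloor\frac12\log n\rfloor$. The interval $(n/2,n]$ contains $\lfloor n/(2l)\rfloor$ disjoint strings of $l$ consecutive indices. Each string draws only the set $\mathbb R$ with probability $2^{-l}\ge n^{-1/2}$. So at least one string does so with probability tending to $1$, and almost surely this happens for infinitely many of these $n$.

Along such a string, the iterate is multiplied by a factor between $0$ and $\exp(-\varsigma\alpha_nl)\le e^{-\varsigma\eta/3}$. This excludes $x_n\to1$. $\square$

**Remark 3.** For nonrandom data and a constant trial step, Algorithm 2 is Algorithm 1. Theorem 2(i) then gives [1, Theorem 1] for every solvable problem under (C1) and (A1)–(A4) alone. This special case is in line with [10]; the contribution here is the treatment of random data.

## 4. Application to Stochastic Minimization Problems

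Let $C\subset H$ be nonempty, closed and convex. Let $h:C\to\mathbb R$ be convex and lower semicontinuous, and let $\psi:H\to\mathbb R$ be convex and continuously differentiable. Consider
$$\min_{x\in C}\ \psi(x)+h(x),\tag{23}$$
where $\nabla\psi$ is available only through samples satisfying
$$\mathbb EA_\xi x=\nabla\psi(x),\qquad\|A_\xi x\|\le L_\xi(1+\|x\|),\qquad L_\xi\in L^p.\tag{24}$$
With $F(x,y)=h(y)-h(x)$, the scheme (12) takes the following form.

> **Algorithm 3: The regularized stochastic proximal gradient method**
>
> **Initialization:** Choose $x_0\in H$.
>
> **Step 1.** Draw $\xi_n$ and put $z_n=x_n-\varsigma_n(A_{\xi_n}x_n+\alpha_nx_n)$.
>
> **Step 2.** Put $x_{n+1}=\arg\min_{y\in C}\{\varsigma_nh(y)+\frac12\|y-z_n\|^2\}$.

**Theorem 3.** *Let $1<p<\infty$ and $\varsigma_n>0$, and let $\{\alpha_n\}$ be positive and nonincreasing. Algorithm 3 converges almost surely in norm to the smallest norm minimizer, for every solvable problem (23)–(24) in a separable Hilbert space and every $x_0$, if and only if (P1)–(P3) hold.*

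**Proof.** The bifunction $F$ satisfies Assumption 1, and $\mathrm{GEP}(F,\nabla\psi)$ is the set of minimizers. Assumption 2 holds by (24) and Remark 2, so Theorem 1 gives sufficiency. The problems used to prove necessity in Theorem 1 have the form (23)–(24), with $h=0$ and with $\psi=0$ or $\psi(x)=\frac12(x-1)^2$. $\square$

Two minimization problems with linear objectives show the limits of Theorem 1.

**Example 1** (the multiplier cannot be omitted). Fix any parameters satisfying (P1)–(P3). Define $s_0=0$ and $s_{n+1}=(1-b_n)s_n+\varsigma_n$. Since $\varsigma_n=b_n/\alpha_n$, $b_n\to0$, $\sum b_n=\infty$ and $1/\alpha_n\to\infty$, we have $s_n\to\infty$.

Let $H$ be the Hilbert sum of copies of $\mathbb R^2$ indexed by $k\ge1$. Let $C_1$ consist of the vectors whose components all lie on the horizontal axis. Let $C_2$ consist of those whose $k$th component lies on the line at angle $\theta_k\in(0,\pi/2)$, for every $k$. Take $\xi$ uniform on $\{1,2\}$, $F_\xi=0$ and $A_\xi\equiv g$, where $g_k=(2^{-k},0)$. Then $C=\{0\}$ and $x^\dagger=0$, and (B1) and (B2) hold.

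Starting from $x_0=0$, both methods read
$$x_{n+1}=P_{C_{\xi_n}}\big((1-b_n)x_n-\varsigma_ng\big),$$
and the components evolve separately. Choose $n_k$ with $2^{-k}s_{n_k}>k$. If $\theta_k$ were $0$, the $k$th component of $x_{n_k}$ would be $-s_{n_k}g_k$. That component depends continuously on $\theta_k$, and there are only finitely many sample paths of length $n_k$. We can therefore choose $\theta_k>0$ so small that $\|x_{n_k}\|>k$ on every path. The iterates are then unbounded on every path.

**Example 2** (no method works for $p=1$). This construction follows the perturbation idea of Bahadur and Savage [26]; see Dembo and Peres [27] for closely related results on testing means.

Minimize $\mathbb E[\xi x]$ over $C=[-1,1]$, where $\xi$ is real and integrable. Assumption 2 holds with $p=1$. We have $x^\dagger=-1$ if $\mathbb E\xi>0$, and $x^\dagger=0$ if $\mathbb E\xi=0$. We claim that no sequence of Borel functions $\hat x_n(\xi_0,\dots,\xi_{n-1})$ converges in probability to $x^\dagger$ for every integrable law.

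Suppose that one does. We construct laws $\mu_k$ with mean $2^{-k}$, starting from the point mass $\mu_0=\delta_1$. Given $\mu_k$, choose a positive integer $n_k$, larger than the preceding ones, with $\mathbb P_{\mu_k}(\hat x_{n_k}<-1/2)\ge3/4$. Put
$$\theta_k=\frac{2^{-k-3}}{n_k},\qquad z_k=\frac{2^{-k}(\theta_k-1/2)}{\theta_k},\qquad\mu_{k+1}=(1-\theta_k)\mu_k+\theta_k\delta_{z_k}.$$
Then $\mu_{k+1}$ has mean $2^{-k-1}$, and $\theta_k|z_k|\le2^{-k-1}$. Consequently,
$$\int|z|\,d\mu_k\le2,\qquad\int(1+|z|)\,d|\mu_{k+1}-\mu_k|\le4\theta_k+2^{-k-1}.$$
The last bounds are summable, so $\mu_k$ converges to an integrable law $\mu$ with mean zero.

The total variation distance between $\mu$ and $\mu_k$ is at most $\sum_{i\ge k}\theta_i\le1/(4n_k)$. The laws of the first $n_k$ samples therefore differ by at most $1/4$ on any event. Thus $\mathbb P_\mu(\hat x_{n_k}<-1/2)\ge1/2$ for all $k$, although $x^\dagger=0$ under $\mu$. This proves the claim.

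## 5. Conclusions

The regularized Tseng method can find the smallest norm solution from one independent sample of the data per iteration. Under Assumption 2 with $1<p<\infty$, and for nonincreasing regularization parameters, conditions (P1)–(P3) describe exactly when it does so almost surely on all problems. The multiplier hypothesis and the restriction $p>1$ cannot be deleted.

For monotone Lipschitz samples with a common solution, the original constant trial step and (C1) give mean square convergence to the smallest norm common solution. Among nonincreasing parameters satisfying (C1), almost sure convergence on all such problems is equivalent to $\alpha_n\log n\to0$. We have not treated dependent samples, convergence rates, or necessary conditions for nonmonotone $\{\alpha_n\}$.
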